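# A short proof of quadratic convergence for the corrected semismooth Newton method in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Ding and Li proved that a semismooth Newton method with an eigenvalue correction step converges superlinearly or quadratically to a KKT point of a nonlinear semidefinite program, even if the generalized Jacobian there has singular elements. We give a short, self-contained proof of their theorem. At every corrected point, the residual and the Newton operator of the method are exactly the value and the derivative of one fixed mapping, which is smooth near the solution. The correction is also smooth there. Both facts come from one Cauchy integral, and convergence then follows from the classical estimate for Newton's method. The proof uses no nonsmooth analysis and no eigenvector perturbation bounds. It treats the two cases of the theorem together and needs no upper bound on the forcing parameter.

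## 1 Introduction

Let $\mathbb X$ be a Euclidean space, and let $\mathbb S^n_+$ be the positive semidefinite cone in the space $\mathbb S^n$ of real symmetric $n\times n$ matrices. We study the nonlinear semidefinite program (NLSDP)
$$
\min\ f(x)\qquad\text{s.t.}\qquad h(x)=0,\quad g(x)\in\mathbb S^n_+, \tag{1}
$$
with $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$ and $g:\mathbb X\to\mathbb S^n$ of class $C^2$. For $Z=(x,\xi,\Gamma)\in\mathbb X\times\mathbb R^m\times\mathbb S^n$, put
$$
L(Z)=f(x)+\langle \xi,h(x)\rangle+\langle\Gamma,g(x)\rangle,\qquad A(Z)=g(x)+\Gamma .
$$
With $\Pi$ denoting the metric projection onto $\mathbb S^n_+$, the Karush–Kuhn–Tucker (KKT) points of (1) are the zeros of
$$
F(Z)=\big(\nabla_xL(Z),\ h(x),\ \Pi(A(Z))-g(x)\big). \tag{2}
$$

The standard convergence theory of the semismooth Newton method [11] asks that every element of a generalized Jacobian of $F$ be nonsingular at the solution. Feng, Ding and Li [5] removed this requirement. After each Newton step they set the small eigenvalues of $A(Z)$ to zero, and they always select the same kind of Jacobian element, either $\mathcal U_0$ or $\mathcal U_{\mathcal I}$. Their main result [5, Theorem 2] gives local superlinear convergence in two cases:

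- with $\mathcal U_0$, under the weak second order condition (W-SOC) and constraint nondegeneracy;
- with $\mathcal U_{\mathcal I}$, under the strong second order sufficient condition (S-SOSC) and the weak strict Robinson constraint qualification (W-SRCQ).

The rate is quadratic if the second derivatives are Lipschitz and the linear systems are solved accurately enough.

The proof in [5] relies on the strong semismoothness of $\Pi$ [13], the description of the generalized Jacobians of $\Pi$ and $F$ [10, 12], and the upper Lipschitz continuity of eigenvectors [14]. It passes through a uniform inverse bound at corrected points, obtained by a subsequence argument, and a separate analysis of the correction [5, Propositions 8 and 9]. Lin, Luo and Zhou [9] recently extended the $\mathcal U_0$ case to problems with a cardinality constraint. They also work with semismoothness, generalized Jacobians and a uniform inverse bound at corrected points.

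The closest earlier idea is that the correction places the iterates on a manifold along which the residual is smooth. Deng, Hu, Deng and Wen [4] use this for a regularized Newton method under an error bound. Bao, Ding, Feng and Li [1] prove that $\Pi$ is smooth on each manifold of matrices of fixed inertia, and they base a Gauss–Newton method on this fact. Smoothness along the manifold does not by itself describe the method of [5]. Its steps need not be tangent to the manifold, and $\mathcal U_0$ and $\mathcal U_{\mathcal I}$ agree on tangent directions.

In this paper we work on a full neighborhood of the solution. The projection $\Pi$ keeps the eigenvalues above $0$. If $\delta$ is the correction threshold, we keep instead the eigenvalues above $\delta$, or those above $-\delta$. Both truncations are smooth near the solution, and they account for all three parts of the algorithm:

- at corrected points, both are equal to $\Pi$;
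- their derivatives at those points give exactly $\mathcal U_0$ and $\mathcal U_{\mathcal I}$;
- their difference is the matrix that the correction subtracts.

An iteration is therefore an ordinary inexact Newton step for a $C^1$ equation, followed by a $C^1$ map that fixes the solution. The uniform inverse bound reduces to the continuity of a derivative, and semismoothness is not needed.

The tools are classical. The integral representation of a spectral truncation is in Kato [7, Chapter II], and its derivative is an instance of the Daleckii–Krein formula [2, Chapter V]. The inexact Newton estimate goes back to Dembo, Eisenstat and Steihaug [3]. The nonsingularity calculation is that of [5, Theorem 1], which follows Sun [12]. Applying Newton's method to a smooth branch is familiar for piecewise smooth equations [8] and polyhedral KKT systems [6]. Our contribution is to identify such a branch for the method of [5] and to deduce the theorem from it. Everything needed beyond calculus, linear algebra and the residue theorem is proved below.

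Section 2 states the hypotheses and proves the lemma on truncations. Section 3 verifies nonsingularity at the solution. Section 4 states the algorithm and proves the theorem, and Section 5 concludes.

## 2 Preliminaries

The space $\mathbb S^n$ carries the trace inner product. We write $\circ$ for the entrywise product, ${}^*$ for the adjoint, and $\mathbb B(Z,r)$ for a closed ball. For $A\in\mathbb S^n$, write
$$
A=P\,\mathrm{Diag}(\lambda)P^T=\sum_{i}\lambda_iP_iP_i^T,
$$
where $P$ is orthogonal with columns $P_i$. Let $\alpha$, $\beta$, $\gamma$ index the positive, zero and negative eigenvalues, and put $\widetilde H=P^THP$ for $H\in\mathbb S^n$. Then $\Pi(A)=\sum_{i\in\alpha}\lambda_iP_iP_i^T$.

For $l\in\{0,\mathcal I\}$, define $\mathcal V_l(A)H=P(\Omega^l\circ\widetilde H)P^T$, where, in blocks indexed by $\alpha,\beta,\gamma$,
$$
\Omega^0=\begin{bmatrix}\mathbf 1&\mathbf 1&\Xi\\ \mathbf 1&0&0\\ \Xi^T&0&0\end{bmatrix},\qquad
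\Omega^{\mathcal I}=\begin{bmatrix}\mathbf 1&\mathbf 1&\Xi\\ \mathbf 1&\mathbf 1&0\\ \Xi^T&0&0\end{bmatrix},\qquad
\Xi_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}\quad(i\in\alpha,\ j\in\gamma). \tag{3}
$$
Here $\mathbf 1$ is a block of ones. The two Newton operators of [5] are
$$
\mathcal U_l(Z)(u,v,W)=\begin{bmatrix}\nabla^2_{xx}L(Z)u+h'(x)^*v+g'(x)^*W\\ h'(x)u\\ \mathcal V_l(A(Z))\big(g'(x)u+W\big)-g'(x)u\end{bmatrix},\qquad l\in\{0,\mathcal I\}. \tag{4}
$$

### 2.1 Constraint qualifications and second order conditions

Fix a KKT point $\overline Z=(\overline x,\overline\xi,\overline\Gamma)$. In this subsection and in Section 3, the spectral notation refers to $A(\overline Z)$. Let
$$
T_l=\{B\in\mathbb S^n\mid \widetilde B_{ij}=0\text{ whenever }\Omega^l_{ij}=0\}.
$$
Thus $T_{\mathcal I}$ is defined by $\widetilde B_{\beta\gamma}=0$ and $\widetilde B_{\gamma\gamma}=0$, while $T_0$ also requires $\widetilde B_{\beta\beta}=0$. Define the quadratic form
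$$
q(u)=\langle u,\nabla^2_{xx}L(\overline Z)u\rangle-2\sum_{i\in\alpha,\ j\in\gamma}\frac{\lambda_j}{\lambda_i}\,\widetilde B_{ij}^{\,2},\qquad B=g'(\overline x)u .
$$

**Definition 1.** For $l\in\{0,\mathcal I\}$, consider the conditions
$$
\{(h'(\overline x)u,\ g'(\overline x)u)\mid u\in\mathbb X\}+\big(\{0\}\times T_l\big)=\mathbb R^m\times\mathbb S^n, \tag{5}
$$
$$
q(u)>0\quad\text{for all }u\neq0\text{ with }h'(\overline x)u=0\text{ and }g'(\overline x)u\in T_l. \tag{6}
$$
For $l=0$, (5) is *constraint nondegeneracy* and (6) is the *W-SOC*. For $l=\mathcal I$, (5) is the *W-SRCQ* and (6) is the *S-SOSC*.

These are the four conditions of [5], in the explicit form given for problem (1) in [5, Section 3]. As in [5, 12], the curvature term is the sum in $q$ for all the directions in (6).

### 2.2 Spectral truncations of symmetric matrices

For $c\in\mathbb R$ and $A\in\mathbb S^n$, define
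$$
\Phi_c(A)=\sum_{i:\ \lambda_i>c}\lambda_iP_iP_i^T .
$$

**Lemma 1.**

(i) *$\Phi_c$ is of class $C^\infty$ near every matrix that does not have $c$ as an eigenvalue.*

(ii) *Let $\delta>0$, and suppose that $A$ has no eigenvalue with $0<|\lambda_i|\le\delta$. Then*
$$
\Phi_\delta(A)=\Phi_{-\delta}(A)=\Pi(A),\qquad \Phi_\delta'(A)=\mathcal V_0(A),\qquad \Phi_{-\delta}'(A)=\mathcal V_{\mathcal I}(A).
$$

*Proof.* (i) Suppose $\det(A-cI)\ne0$. Take $R>\max\{c,\|A\|\}$, and let $C$ be the positively oriented circle in $\mathbb C$ with diameter $[c,R]$. Every $B\in\mathbb S^n$ near $A$ satisfies $\det(B-cI)\neq0$ and $\|B\|<R$. So $B$ has no eigenvalue on $C$, and its eigenvalues inside $C$ are those greater than $c$. Diagonalizing $B$ and applying Cauchy's formula gives
$$
\Phi_c(B)=\frac1{2\pi\mathrm i}\oint_C z\,(zI-B)^{-1}\,dz .
$$
The integrand is smooth in $(z,B)$ and $C$ is compact, which proves (i).

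(ii) Whenever $c$ is not an eigenvalue of $A$, differentiation under the integral sign gives
$$
\Phi_c'(A)H=\frac1{2\pi\mathrm i}\oint_C z\,(zI-A)^{-1}H(zI-A)^{-1}\,dz=P(\Omega\circ\widetilde H)P^T,
$$
where, by the residue theorem,
$$
\Omega_{ij}=\Omega_{ji}=\frac1{2\pi\mathrm i}\oint_C\frac{z\,dz}{(z-\lambda_i)(z-\lambda_j)}=
\begin{cases}
1,&\lambda_i,\lambda_j>c,\\
\lambda_i/(\lambda_i-\lambda_j),&\lambda_i>c>\lambda_j,\\
0,&\lambda_i,\lambda_j<c.
\end{cases} \tag{7}
$$
Under the hypothesis of (ii), the eigenvalues above $\delta$ are indexed by $\alpha$, and those above $-\delta$ by $\alpha\cup\beta$. Hence $\Phi_{\pm\delta}(A)=\Pi(A)$. The middle expression in (7) equals $1$ on $\alpha\times\beta$ and $0$ on $\beta\times\gamma$. Comparing with (3), we get $\Omega=\Omega^0$ for $c=\delta$ and $\Omega=\Omega^{\mathcal I}$ for $c=-\delta$. $\square$

## 3 Nonsingularity of the Newton operator at the solution

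The next statement is [5, Theorem 1]. We carry out its short calculation once for both values of $l$.

**Proposition 1.** *Let $l\in\{0,\mathcal I\}$. If (5) and (6) hold, then $\mathcal U_l(\overline Z)$ is nonsingular.*

*Proof.* Let $\mathcal U_l(\overline Z)(u,v,W)=0$ and put $B=g'(\overline x)u$. The second row of (4) says $h'(\overline x)u=0$, and the third says
$$
(1-\Omega^l_{ij})\,\widetilde B_{ij}=\Omega^l_{ij}\,\widetilde W_{ij}\qquad\text{for all }i,j. \tag{8}
$$
Where $\Omega^l_{ij}=0$ we get $\widetilde B_{ij}=0$, so $B\in T_l$. Where $\Omega^l_{ij}=1$ we get $\widetilde W_{ij}=0$. Thus only the $\alpha\gamma$ block and its transpose contribute to $\langle B,W\rangle$, and on that block $\widetilde W_{ij}=-(\lambda_j/\lambda_i)\widetilde B_{ij}$. Pairing the first row of (4) with $u$ yields
$$
0=\langle u,\nabla^2_{xx}L(\overline Z)u\rangle+\langle B,W\rangle=q(u).
$$
By (6), $u=0$.

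Now (8) reads $\Omega^l\circ\widetilde W=0$, so $W\perp T_l$. The first row of (4) reads $h'(\overline x)^*v+g'(\overline x)^*W=0$. Hence $(v,W)$ is orthogonal to both summands in (5), and so it is zero. $\square$

## 4 The semismooth Newton method with correction

Fix $\delta$ with
$$
0<\delta<|\lambda|\quad\text{for every nonzero eigenvalue }\lambda\text{ of }A(\overline Z). \tag{9}
$$
If $A(\overline Z)=0$, any $\delta>0$ is allowed. The correction mapping of [5] is
$$
\mathcal P_\delta(Z)=\Big(x,\ \xi,\ \Gamma-\sum_{i:\ |\lambda_i|\le\delta}\lambda_iP_iP_i^T\Big),\qquad\text{where }A(Z)=\sum_i\lambda_iP_iP_i^T .
$$
We call the points in its range *corrected*. At a corrected point $Z$, the matrix $A(Z)$ has no eigenvalue with $0<|\lambda_i|\le\delta$. By (9), $\mathcal P_\delta(\overline Z)=\overline Z$, so $\overline Z$ is itself corrected.

Fix $l\in\{0,\mathcal I\}$. Put $c=\delta$ if $l=0$ and $c=-\delta$ if $l=\mathcal I$, and replace $\Pi$ by $\Phi_c$ in (2):
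$$
\Psi(Z)=\big(\nabla_xL(Z),\ h(x),\ \Phi_c(A(Z))-g(x)\big).
$$

**Proposition 2.**

(i) *At every corrected point $Z$, we have $\Psi(Z)=F(Z)$ and $\Psi'(Z)=\mathcal U_l(Z)$.*

(ii) *The mappings $\Psi$ and $\mathcal P_\delta$ are of class $C^1$ near $\overline Z$. If the second derivatives of $f,h,g$ are Lipschitz near $\overline x$, then $\Psi'$ is Lipschitz near $\overline Z$.*

*Proof.* Part (i) follows from Lemma 1(ii) and the chain rule.

For (ii), condition (9) gives $\det(A(Z)\pm\delta I)\neq0$ for all $Z$ near $\overline Z$. For these $Z$,
$$
\mathcal P_\delta(Z)=\big(x,\ \xi,\ \Gamma-\Phi_{-\delta}(A(Z))+\Phi_\delta(A(Z))\big).
$$
Both $\Phi_\delta$ and $\Phi_{-\delta}$ are $C^\infty$ near $A(\overline Z)$ by Lemma 1(i), so the chain rule gives (ii). $\square$

Here is the method of [5].

> **Algorithm 1.** Choose $l\in\{0,\mathcal I\}$, $\delta>0$, $\eta\ge0$, $\tau\in(0,1]$ and a point $\widehat Z^0$. Set $Z^0=\mathcal P_\delta(\widehat Z^0)$. For $k=0,1,\dots$:
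>
> 1. Choose any $d^k$ with
> $$\|F(Z^k)+\mathcal U_l(Z^k)d^k\|\le\min\{\eta,\|F(Z^k)\|^\tau\}\,\|F(Z^k)\|.$$
> 2. Set $Z^{k+1}=\mathcal P_\delta(Z^k+d^k)$.

The following is [5, Theorem 2], without the assumption made there that $\eta$ is small.

**Theorem 1.** *Let $\overline Z$ be a KKT point of (1), let $\delta$ satisfy (9), and let $\tau\in(0,1]$. Suppose that either*

(i) *$l=0$, and the W-SOC and constraint nondegeneracy hold at $\overline Z$; or*

(ii) *$l=\mathcal I$, and the S-SOSC and the W-SRCQ hold at $\overline Z$.*

*Then, for every $\widehat Z^0$ sufficiently close to $\overline Z$ and every $\eta\geq0$, Algorithm 1 is well defined, each $\mathcal U_l(Z^k)$ is nonsingular, and $Z^k\to\overline Z$ Q-superlinearly. If the second derivatives of $f,h,g$ are Lipschitz near $\overline x$, then*
$$
\|Z^{k+1}-\overline Z\|=O(\|Z^k-\overline Z\|^{1+\tau}),
$$
*so the convergence is Q-quadratic when $\tau=1$.*

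*Proof.* Since $\overline Z$ is corrected, Propositions 1 and 2(i) show that $\Psi(\overline Z)=0$ and that $\Psi'(\overline Z)$ is nonsingular. By Proposition 2(ii), there are $r>0$ and $M\ge1$ such that $\Psi$ is $C^1$ on $\mathbb B(\overline Z,r)$ and, on this ball,
$$
\|\Psi'(Z)^{-1}\|\le M,\qquad \|\Psi(Z)\|\le M\|Z-\overline Z\|,\qquad \|\mathcal P_\delta(Z)-\overline Z\|\le M\|Z-\overline Z\|. \tag{10}
$$
For $0\le t\le r$, put
$$
\omega(t)=\max_{Y,Y'\in\mathbb B(\overline Z,t)}\|\Psi'(Y)-\Psi'(Y')\|,\qquad \varepsilon(t)=M^2\big(\omega(t)+M^{1+\tau}t^\tau\big).
$$
The function $\varepsilon$ is nondecreasing and tends to $0$ as $t\downarrow0$. Keeping $M$ fixed, decrease $r$ so that $\varepsilon(r)\le\frac12$.

Let $\|\widehat Z^0-\overline Z\|\le r/M$, so that $Z^0\in\mathbb B(\overline Z,r)$. Write $e_k=\|Z^k-\overline Z\|$ and suppose that $e_k\le r$. As $Z^k$ is corrected, we have $F(Z^k)=\Psi(Z^k)$ and $\mathcal U_l(Z^k)=\Psi'(Z^k)$. This operator is nonsingular by (10), so an admissible $d^k$ exists.

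For any admissible $d^k$, the residual $\rho^k=\Psi(Z^k)+\Psi'(Z^k)d^k$ satisfies $\|\rho^k\|\le(Me_k)^{1+\tau}$. Since $\Psi(\overline Z)=0$,
$$
\Psi'(Z^k)(Z^k+d^k-\overline Z)=\rho^k+\int_0^1\Big[\Psi'(Z^k)-\Psi'\big(\overline Z+s(Z^k-\overline Z)\big)\Big](Z^k-\overline Z)\,ds. \tag{11}
$$
It follows that
$$
\|Z^k+d^k-\overline Z\|\le M\big((Me_k)^{1+\tau}+\omega(e_k)e_k\big)=\frac{\varepsilon(e_k)\,e_k}{M}\le r .
$$
The last bound in (10) therefore applies to $Z^k+d^k$, and gives
$$
e_{k+1}\le\varepsilon(e_k)\,e_k\le\tfrac12e_k .
$$
By induction this holds for all $k$. Hence $e_k\to0$, and the convergence is Q-superlinear because $\varepsilon(e_k)\to0$.

If the second derivatives are Lipschitz, then $\omega(t)=O(t)$ by Proposition 2(ii). Thus $\varepsilon(t)=O(t^\tau)$ and $e_{k+1}=O(e_k^{1+\tau})$. $\square$

The intermediate order $1+\tau$ also appears in [9]. The next two remarks are not needed for the theorem. They recover two accompanying facts from [5].

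**Remark 1.** The residual is a valid stopping criterion. Identity (11) remains true with $d^k$ replaced by $0$ and $\rho^k$ by $F(Z^k)$, and then gives $\|F(Z^k)\|\ge(1/M-\omega(e_k))e_k$. Since $\omega(r)\le1/(2M)$, we obtain
$$
\frac{e_k}{2M}\le\|F(Z^k)\|\le Me_k .
$$

**Remark 2.** The operators $\mathcal U_l(Z)$ belong to the Bouligand generalized Jacobian of $F$ at $Z$, that is, they are limits of derivatives of $F$. Indeed, $\Pi=\Phi_0$, so $F$ is differentiable at $(x,\xi,\Gamma-tI)$ and at $(x,\xi,\Gamma+tI)$ for small $t>0$. By (7) with $c=0$, these derivatives tend to $\mathcal U_0(Z)$ and $\mathcal U_{\mathcal I}(Z)$, respectively, as $t\downarrow0$.

A scalar example shows how $\Psi$ can be regular when $F$ is not.

**Example 1.** Take $\mathbb X=\mathbb R$, $n=1$, $f=0$ and $g(x)=x$, with no equality constraints, and let $\overline Z=(0,0)$. Then
$$
F(x,\Gamma)=\big(\Gamma,\ \max\{x+\Gamma,0\}-x\big).
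$$
Every $(x,0)$ with $x\ge0$ is a zero of $F$, and $F'$ is singular wherever $x+\Gamma>0$. However, $T_0=\{0\}$ and $g'(0)$ is invertible, so case (i) of Theorem 1 applies. Near the origin, $\Psi(x,\Gamma)=(\Gamma,-x)$. This linear map is invertible, and it agrees with $F$ on the line $x+\Gamma=0$, which contains all nearby corrected points.

## 5 Conclusions

Near a KKT point, the method of Feng, Ding and Li is an inexact Newton method for the smooth equation $\Psi(Z)=0$, with each step followed by a smooth map that fixes the solution. Their convergence theorem thus follows from one Cauchy integral, one kernel calculation and the classical Newton estimate. As in [5], the result is local and the threshold $\delta$ must satisfy (9). The argument does not address globalization or the choice of $\delta$ without knowledge of the solution.
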